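# Short Proofs of Sample Complexity Bounds for Differentially Private Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the question of how many examples are needed to learn a classifier under differential privacy. The main theorem of Chaudhuri and Hsu (2011) says that no finite number suffices for thresholds on the unit interval. Every private learner with a bounded sample fails on some realizable distribution of full support, whichever sample it receives.

The usual proof is a packing argument over exponentially many distributions. We give a direct proof with no packing. It uses only the definition of privacy and the fact that the intervals $(0,t)$ shrink to the empty set. It proves the full statement and raises the error bound from $1/5$ to $1/4$.

We then give short proofs of the bounds that accompany this theorem. In particular, one inequality yields both of Chaudhuri and Hsu's lower bounds for label privacy, without their restrictions on the VC dimension, the accuracy and the privacy level.

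## 1 Introduction

A classifier trained on personal records can leak those records, and differential privacy (Dwork et al., 2006) is the standard way to limit the leak. This protection has a cost in data. Chaudhuri and Hsu (2011), henceforth CH, showed that on a continuous domain the cost can be infinite, even for thresholds, which have VC dimension one. In this paper we ask how little is needed to prove this.

The idea is that every learner has a blind spot just to the right of zero. Run it on any one dataset. Its threshold is a real random variable, so it is very unlikely to fall in $(0,t)$ once $t$ is small. By privacy, the same holds for every dataset of that size. It remains to put the target threshold, and half of the data, inside $(0,t)$. Section 3 contains the complete proof, which is barely longer than this paragraph.

CH also study two ways around their theorem: giving the learner a public reference distribution, and protecting only the labels. Their bounds in these settings also follow quickly from a comparison with one fixed object. For the upper bound, we compare each candidate with one good hypothesis, which treats the realizable and non-realizable cases together. For the label privacy lower bounds, we compare each labeling with one central labeling. This replaces a uniform convergence argument and a three-way case analysis, and gives a stronger result.

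Section 2 fixes notation, and Section 3 proves the main theorem. Sections 4 and 5 state the accompanying bounds. All other proofs are in the appendix. Theorem numbers for CH refer to the version in which the threshold result is Theorem 1.

### 1.1 Related work

**Proofs of the main theorem.** CH argue by contradiction. They construct on the order of $e^{\alpha M}$ distributions, where $\alpha$ is the privacy level and $M$ bounds the sample size, such that no threshold is accurate for two of them. They choose a successful sample for each, transfer all the success probabilities to one sample, and add them up. Packing arguments of this kind also appear in Beimel et al. (2010) and Hardt and Talwar (2010). Wang et al. (2016) reprove the impossibility through their characterization of private learnability, again with exponentially many datasets.

Packing is the simplest earlier proof that we know. Our proof keeps its one-line use of privacy. It drops the family of distributions, the choice of the family's size, the disjointness check, the summation and the contradiction.

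The closest argument in spirit is that of Blum et al. (2008), who rule out private medians of real data. They find a value that has probability zero on a fixed database, and then move every record to that value. Our proof adapts this idea. A single missed value does not defeat a threshold learner, because under any distribution all thresholds slightly to the left of the target are accurate. We therefore use an interval that is almost always missed. Running a learner on a dummy dataset is also central to Beimel et al. (2013); see Dharangutte and Sanyal (2027, Section 2.1) for a recent account.

**Other related work.** Harder arguments extend the impossibility to wider classes of learners. Feldman and Xiao (2015) treat improper learners through communication complexity. Bun et al. (2015) and Alon et al. (2019) treat approximate differential privacy, which we do not consider.

Our label privacy proof belongs to the family of private packing and coupling bounds developed for statistical estimation (Barber and Duchi, 2014; Karwa and Vadhan, 2018; Acharya et al., 2021; Lalanne et al., 2023). The last of these papers uses both a common anchor dataset and Jensen's inequality. We apply these ideas to labels, conditioning on the learner's success. The exponential moment calculation in our upper bound is standard for Gibbs estimators (Zhang, 2006; Catoni, 2007). None of the results in this subsection is used in our proofs.

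## 2 Preliminaries

### 2.1 Privacy model

A dataset is a finite sequence of examples $(x,y)\in\mathcal X\times\{\pm1\}$.

**Definition 1.** A randomized algorithm $\mathcal A$ is *$\alpha$-private* if
$$\Pr[\mathcal A(S)\in G]\le e^{\alpha}\Pr[\mathcal A(S')\in G]$$
for every event $G$ and all datasets $S,S'$ of equal size that differ in one example. It is *$\alpha$-label private* if this holds whenever $S,S'$ differ only in one label.

Suppose that $S,S'$ have equal size and differ in at most $k$ examples (for label privacy, only in at most $k$ labels). Changing these one at a time gives
$$\Pr[\mathcal A(S)\in G]\le e^{\alpha k}\Pr[\mathcal A(S')\in G].\tag{1}$$

### 2.2 Learning model

Let $\mathcal P$ be a distribution on examples, with marginal $\mathcal D$ on $\mathcal X$. The error of a hypothesis $h:\mathcal X\to\{\pm1\}$ is $\operatorname{err}(h)=\Pr_{\mathcal P}[h(x)\ne y]$. We call $\mathcal P$ *realizable* by a class $\mathcal H$ if some member of $\mathcal H$ has error zero. As usual, hypotheses and the events defined by their errors are assumed measurable.

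### 2.3 Additional definitions and notation

These notions are needed only in Sections 4 and 5. The *disagreement metric* is $\rho_{\mathcal D}(h,h')=\Pr_{\mathcal D}[h(x)\neq h'(x)]$, and $B_{\mathcal D}(h,r)$ is the closed ball of radius $r$ about $h$ in $\mathcal H$.

An *$r$-packing* of a set is a subset whose pairwise distances exceed $r$. An *$r$-cover* is a subset that comes within distance $r$ of every point. A maximal $r$-packing is an $r$-cover, since an uncovered point could be added to it.

We write $\operatorname{ddim}_r(\mathcal H,\rho_{\mathcal D})$ for the least $d$ such that every ball of radius $r$ is covered by $\lfloor 2^d\rfloor$ balls of radius $r/2$. The *doubling dimension* is the supremum of this quantity over $r>0$.

For $X\in\mathcal X^m$, the dataset $S_{X,h}$ consists of the points of $X$ labeled by $h$. Logarithms are natural.

## 3 Lower bounds for learning with $\alpha$-privacy

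The *threshold* $h_w:[0,1]\to\{\pm1\}$ takes the value $+1$ exactly when $x\ge w$. The following is Theorem 1 of CH, with $1/4$ in place of $1/5$.

**Theorem 1.** *Let $M<\infty$, and let $\mathcal A$ be an $\alpha$-private algorithm that outputs a threshold. There is a distribution $\mathcal P$ on $[0,1]\times\{\pm1\}$ such that:*

1. *Some threshold has error $0$.*
2. *For every dataset $S$ of size at most $M$, we have $\operatorname{err}(\mathcal A(S))\ge1/4$ with probability at least $1/2$ over the coins of $\mathcal A$.*
3. *The marginal $\mathcal D$ has support $[0,1]$.*

*Proof.* Write $\mathcal A(S)=h_{w(S)}$, and fix any dataset $T_m$ of each size $m\le M$. As $t\downarrow0$, the intervals $(0,t)$ decrease to the empty set. So there is a $t\in(0,1)$ with
$$\Pr[0<w(T_m)<t]\le \tfrac12e^{-\alpha m}$$
for each of the finitely many $m\le M$. By (1), every dataset $S$ of size $m\le M$ satisfies
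$$\Pr[0<w(S)<t]\le\tfrac12 .$$

Let $\mathcal D$ be the equal mixture of the uniform distributions on $[0,1]$ and on $(0,t)$, and label points by $h_{t/2}$. Properties 1 and 3 are immediate. If $w\notin(0,t)$, then $h_w$ is constant on $(0,t)$. It therefore mislabels one half of that interval, which has mass at least $1/4$. This gives property 2. $\square$

**Remark 1.** The constants play no role. For $\gamma,\delta\in(0,1)$, replace $\frac12e^{-\alpha m}$ by $\delta e^{-\alpha m}$ and give the uniform distribution on $(0,t)$ weight $1-\gamma$. The same proof gives error at least $(1-\gamma)/2$ with probability at least $1-\delta$.

**Remark 2.** The distribution constructed by CH has density $O(e^{\alpha M})$, although their theorem does not assert this. Our proof gives no density bound. A reader who wants one can put the counting step back. The measure
$$\mu(I)=\sum_{m\le M}e^{\alpha m}\Pr[w(T_m)\in I]$$
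has total mass $L=\sum_{m\le M}e^{\alpha m}$. Among $\lceil2L\rceil$ disjoint open subintervals of $[0,1]$ of length $1/\lceil2L\rceil$, one has $\mu(I)\le1/2$. Using it in place of $(0,t)$ gives density at most $L+1$, which is $O(e^{\alpha M})$ for fixed $\alpha$.

The proof of Theorem 1 only needs an interval on which the output is usually close to constant. It therefore adapts to improper learners, for which the disjointness in CH's packing argument fails. The impossibility of improper learning is due to Feldman and Xiao (2015). Appendix A derives the following form of it from the Lebesgue density theorem.

**Theorem 2.** *Theorem 1 holds, with error $1/5$, for $\alpha$-private algorithms that output arbitrary hypotheses $h:[0,1]\to\{\pm1\}$, provided that $h(x)$ is jointly measurable in $x$ and the algorithm's coins.*

## 4 Upper bounds for learning with $\alpha$-privacy

The hard distribution above is highly concentrated. CH show that learning becomes possible when concentration is limited. Given a public distribution $\mathcal U$, call $\mathcal D$ *$\kappa$-smooth* if $\mathcal D(E)\le\kappa\,\mathcal U(E)$ for every event $E$. Assume that $(\mathcal H,\rho_{\mathcal U})$ has finite doubling dimension $d_{\mathcal U}$.

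### 4.1 Algorithm

The algorithm of CH uses a parameter $\hat\kappa\geq1$ that depends on the data only through the sample size $m$. It takes a maximal $\epsilon/(4\hat\kappa)$-packing $\mathcal G$ of $(\mathcal H,\rho_{\mathcal U})$. It then outputs $g\in\mathcal G$ with probability proportional to $e^{-\alpha n_g/2}$, where $n_g$ counts the mistakes of $g$ on the sample. This is the exponential mechanism of McSherry and Talwar (2007).

### 4.2 Privacy and learning guarantees

Replacing one example changes each weight, and hence the total weight, by a factor of at most $e^{\alpha/2}$. So the algorithm is $\alpha$-private.

**Theorem 3.** *Let $\alpha,\epsilon\in(0,1)$, and let $\mathcal D$ be $\hat\kappa$-smooth. Put $\lambda=\alpha/2$ if $\mathcal P$ is realizable, and $\lambda=\min\{\alpha,\epsilon\}/2$ otherwise. On $m$ independent examples from $\mathcal P$, the output has error greater than $\inf_{h\in\mathcal H}\operatorname{err}(h)+\epsilon$ with probability at most*
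$$(16\hat\kappa/\epsilon)^{d_{\mathcal U}}\,e^{-\lambda\epsilon m/8}.$$

The proof is in Appendix B. For a confidence parameter $\delta$, CH choose $\hat\kappa$ to solve
$$m=Cq\,\big(d_{\mathcal U}\log(\hat\kappa/\epsilon)+\log(1/\delta)\big).$$
Here $q=\frac1{\alpha\epsilon}$ in the realizable case and $q=\frac1{\alpha\epsilon}+\frac1{\epsilon^2}$ in general. For a $\kappa$-smooth distribution, their sample size assumption says that $\hat\kappa\ge\kappa$.

We have $\lambda\epsilon/8\ge1/(16q)$. If $\epsilon\le1/2$, we also have $\log(16\hat\kappa/\epsilon)\le5\log(\hat\kappa/\epsilon)$, so their Theorems 3 and 4 follow with $C=80$. For $\epsilon>1/2$ we obtain these bounds with the factor $16$ kept inside the logarithm.

## 5 Lower bounds for learning with $\alpha$-label privacy

Two hypotheses at distance at most $R$ label at most $Rm$ sample points differently on average, and never more than $m$. These two estimates account for the two lower bounds of CH.

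Throughout this section, $\mathcal H$ and $\mathcal D$ are arbitrary, $\alpha,\epsilon>0$, and $X\sim\mathcal D^m$. The algorithm $\mathcal A$ is $\alpha$-label private, and its output need not lie in $\mathcal H$. We say that $\mathcal A$ *succeeds on $h$* if $\rho_{\mathcal D}(\mathcal A(S_{X,h}),h)\le\epsilon$, and that it *fails* otherwise. Probabilities are over $X$ and the coins of $\mathcal A$.

**Theorem 4.** *Let $R\ge4\epsilon$ and $p\in(0,1)$. If $\mathcal A$ succeeds on each $h\in\mathcal H$ with probability greater than $p$, then*
$$p\cdot2^{\operatorname{ddim}_R(\mathcal H,\rho_{\mathcal D})}<\exp\big(\alpha m\min\{1,R/p\}\big).$$

**Corollary 1.** *Let $d=\operatorname{ddim}_{12\epsilon}(\mathcal H,\rho_{\mathcal D})$ and $d''=\operatorname{ddim}_{4\epsilon}(\mathcal H,\rho_{\mathcal D})$.*

1. *If $d\ge1$ and $m\le d/(25\alpha\epsilon)$, then $\mathcal A$ fails on some $h^*\in\mathcal H$ with probability at least $1/8$.*
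2. *If $m\le(d''-1)(\log2)/\alpha$, then $\mathcal A$ fails on some $h^*\in\mathcal H$ with probability at least $1/2$.*

Both results are proved in Appendix C. Part 2 contains Theorem 6 of CH. Part 1 contains their Theorem 5, with constant $c=1/25$. That theorem also assumes finite VC dimension, upper bounds on $\epsilon$ and $\alpha$, and a lower bound on the doubling dimension at larger scales. None of these assumptions is needed here.

## A Proofs from Section 3

*Proof of Theorem 2.* We use the Lebesgue density theorem (Rudin, 1987, Chapter 7) in the following form. If $h:[0,1]\to\{\pm1\}$ is measurable, then for almost every $z\in(0,1)$, the fraction of points $x\in(z-t,z+t)$ with $h(x)\ne h(z)$ tends to $0$ as $t\downarrow0$.

Let $f_n(h,z)$ be the fraction of $I_{z,n}=(z-\frac1n,z+\frac1n)\cap[0,1]$ on which $h$ differs from $h_z$. For a constant hypothesis and $z\in(0,1)$, this fraction is $1/2$ for all large $n$. Hence, for every measurable $h$, we have $f_n(h,z)\to1/2$ for almost every $z$.

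Fix a dataset $T_m$ of each size $m\le M$. By Fubini's theorem, there is a $z\in(0,1)$ such that $f_n(\mathcal A(T_m),z)\to1/2$ almost surely for each $m\le M$. So for some $n$,
$$\Pr[f_n(\mathcal A(T_m),z)<2/5]\le\tfrac12e^{-\alpha m}\qquad\text{for all }m\le M.$$
By (1), every dataset $S$ of size at most $M$ has $f_n(\mathcal A(S),z)\ge2/5$ with probability at least $1/2$.

Let $\mathcal D$ be the equal mixture of the uniform distributions on $[0,1]$ and on $I_{z,n}$, and label points by $h_z$. Properties 1 and 3 hold, and property 2 follows from $\operatorname{err}(h)\ge f_n(h,z)/2$. $\square$

## B Proofs from Section 4

*Proof of Theorem 3.* The class $\mathcal H$ is a ball of radius $1$ under $\rho_{\mathcal U}$, so it is covered by at most $2^{kd_{\mathcal U}}$ balls of radius $2^{-k}$. Take the least $k$ with $2^{-k}\le\epsilon/(8\hat\kappa)$. Each such ball contains at most one point of $\mathcal G$, so $|\mathcal G|\le(16\hat\kappa/\epsilon)^{d_{\mathcal U}}$.

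Smoothness gives $\rho_{\mathcal D}\le\hat\kappa\rho_{\mathcal U}$, so $\mathcal G$ is an $(\epsilon/4)$-cover under $\rho_{\mathcal D}$. Its most accurate member $g_0$ therefore has $\operatorname{err}(g_0)\le\inf_{\mathcal H}\operatorname{err}+\epsilon/4$.

Fix $g\in\mathcal G$ with $\operatorname{err}(g)>\inf_{\mathcal H}\operatorname{err}+\epsilon$. For $(x,y)\sim\mathcal P$, put
$$Z=\mathbb 1[g(x)\ne y]-\mathbb 1[g_0(x)\ne y],$$
so that $\mathbb EZ>3\epsilon/4$. Given the sample, the algorithm outputs $g$ with probability at most
$$\min\{1,e^{-\alpha(n_g-n_{g_0})/2}\}\le e^{-\lambda(n_g-n_{g_0})},$$
because $0<\lambda\le\alpha/2$. Average over the sample, using independence and the inequality $e^u\le1+u+u^2$ for $|u|\le1$. This gives
$$\Pr[\text{output}=g]\le(\mathbb Ee^{-\lambda Z})^m\le\exp\big(-\lambda m(\mathbb EZ-\lambda\mathbb EZ^2)\big).$$

In the non-realizable case, $\lambda\mathbb EZ^2\le\epsilon/2$. In the realizable case, $\lambda\le1/2$ and $\mathbb EZ^2\le\operatorname{err}(g)+\operatorname{err}(g_0)\le\mathbb EZ+\epsilon/2$. In both cases $\mathbb EZ-\lambda\mathbb EZ^2\ge\epsilon/8$. Summing over $g$ proves the theorem. $\square$

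## C Proofs from Section 5

*Proof of Theorem 4.* Put $k=m\min\{1,R/p\}$. Fix $h_0\in\mathcal H$ and a finite nonempty $(R/2)$-packing $P$ of $B_{\mathcal D}(h_0,R)$. For $h\in P$, let $E_h$ be the event that $\mathcal A$ succeeds on $h$, and let $K_h$ count the entries of $X$ on which $h$ and $h_0$ differ. Since $0\le K_h\le m$, $\mathbb EK_h\le Rm$ and $\Pr[E_h]>p$, we have $\mathbb E[K_h\mid E_h]\le k$.

The sets $G_h=\{g:\rho_{\mathcal D}(g,h)\le\epsilon\}$, for $h\in P$, are disjoint because $R/2\ge2\epsilon$. Therefore
$$
1\ \ge\ \sum_{h\in P}\Pr[\mathcal A(S_{X,h_0})\in G_h]
\ \ge\ \sum_{h\in P}\mathbb E\big[e^{-\alpha K_h}\mathbb 1_{E_h}\big]
\ \ge\ \sum_{h\in P}\Pr[E_h]\,e^{-\alpha\mathbb E[K_h\mid E_h]}
\ >\ |P|\,p\,e^{-\alpha k}.
$$
The second step applies (1) for each fixed $X$ and then averages over $X$. The third is Jensen's inequality conditional on $E_h$.

So every $(R/2)$-packing of $B_{\mathcal D}(h_0,R)$ has fewer than $e^{\alpha k}/p$ points. A largest one is an $(R/2)$-cover of that ball. Since $h_0$ was arbitrary, $2^{\operatorname{ddim}_R(\mathcal H,\rho_{\mathcal D})}$ is at most the greatest integer strictly below $e^{\alpha k}/p$. $\square$

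*Proof of Corollary 1.* If the conclusion of part 1 is false, then Theorem 4 applies with $R=12\epsilon$ and $p=7/8$. As $d\ge1$, it gives
$$(7/4)^d\le\tfrac78\,2^d<e^{96\alpha\epsilon m/7}.$$
Since $\frac7{96}\log\frac74>\frac1{25}$, this forces $m>d/(25\alpha\epsilon)$.

If the conclusion of part 2 is false, then Theorem 4 applies with $R=4\epsilon$ and $p=1/2$. It gives $2^{d''-1}<e^{\alpha m}$, that is, $m>(d''-1)(\log2)/\alpha$. $\square$
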